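# Dimension-Free Simulation Optimization via Brownian Fields: Minimax Rates and the Price of Unknown Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for global simulation optimization usually weaken exponentially with the number of decision variables. We determine the best rates that hold uniformly in the dimension when the samples are noisy and the response surface lies in a weighted Brownian field space. Let $m$ be the order of mixed smoothness, $a>1$ the decay exponent of the weights, and $t_*=\max\{1/(2m),\,2/(a+1)\}$. Up to factors $N^{o(1)}$, the minimax optimality gap after $N$ samples is $N^{-(1-t_*)/2}$, whether or not the algorithm knows which variables and interactions matter. The minimax cumulative regret is $N^{(1+t_*)/2}$ if it knows them and $N^{2/(3-t_*)}$ if it does not. The latter rate is attained by taking one batch of random samples and then committing to a solution, so no method that learns the structure while optimizing can have a better exponent. For Brownian field kernels with $a\ge3$, the three rates are $N^{-1/4}$, $N^{3/4}$ and $N^{4/5}$, and the loss occurs even when only the order of the variables is unknown.

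## 1. Introduction

Simulation models of production lines, inventory systems and machine learning pipelines can have hundreds of decision variables. Typically every variable has some effect, the effects differ widely in size, and the user does not know which variables or interactions dominate. Surrogate-based methods for simulation optimization (SO) encode this structure in the parameters of a kernel and estimate the parameters during the search.

Ding, Tuo, and Zhang (2021) proposed to handle high-dimensional SO through dominating mixed smoothness. They combined Brownian field kernels with sparse grids and proved rates whose polynomial part does not depend on the dimension $d$. For first-order smoothness and noisy samples, their bound is $N^{-1/6}$ times a power of $\log N$ that grows linearly in $d$. They asked for a minimax lower bound and for an analysis of cumulative regret.

A factor $(\log N)^{cd}$ is harmless only when the budget is exponential in $d$. We therefore pose their two questions for bounds that do not depend on $d$ at all. This raises a third question, which is invisible in a fixed dimension because all kernel parameters then give equivalent norms: what does it cost not to know the parameters?

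### 1.1. Main Contributions

First, we find the dimension-free minimax rate of the optimality gap (Theorem 1). It equals the rate of a one-dimensional problem if and only if $a\ge4m-1$. It is attained by an algorithm that is told nothing about the weights, although the surface itself cannot then be estimated at any dimension-free rate. Sparse grid designs are polynomially suboptimal when $a<6m-2$.

Second, we find the minimax cumulative regret for known weights (Theorem 2). The algorithm estimates differences between pairs of points that agree on more and more of the important variables. For $a<4m-1$, the regret is polynomially larger than the information gain suggests.

Our third and main contribution is the minimax cumulative regret for unknown weights (Theorems 3 and 4). It is polynomially larger for every $m$ and $a$, and it matches the regret of exploring first and then committing. The lower bound hides a good solution behind many weak interactions, in such a way that neither individual interactions nor their aggregate effect reveal it.

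### 1.2. Related Work

For a fixed kernel and dimension, regret is governed by the maximum information gain $G_N$. Upper bounds of order $\sqrt{NG_N}$ for regret and $\sqrt{G_N/N}$ for the gap appear in Camilleri et al. (2021) and Vakili et al. (2021a). Ma and Scarlett (2026) prove a general regret lower bound that matches up to logarithms. In a fixed dimension, these results already improve the exponent $1/6$ to $1/4$. The upper bounds, however, also contain the square root of the logarithm of the number of candidate points. Keeping $M$ variables with weights $j^{-a}$ gives roughly $\sqrt{NG_NM}+NM^{(1-a)/2}$, which misses the one-dimensional rate for every $a$.

Weighted spaces were introduced by Sloan and Woźniakowski (1998). Their approximation theory is well developed; see Kuo et al. (2008), and Adcock et al. (2024) for unknown anisotropy. In Bayesian optimization, high dimensions are treated through embeddings (Wang et al. 2016), additive models (Kandasamy et al. 2015, Rolland et al. 2018), or sparsity priors on length scales (Eriksson and Jankowiak 2021). We know of no matching dimension-free bounds for noisy optimization in weighted spaces.

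Regret is known to be more sensitive to missing information than the gap. Locatelli and Carpentier (2018) show this for unknown smoothness. The closest precedents for Theorem 3 are the $N^{2/3}$ lower bounds of Hao et al. (2020) and Jang et al. (2022) for sparse linear bandits. They design an action set in which informative actions are costly, and we borrow that principle. Here the feasible set is a cube, so the surface must create both the cost and the concealment. For the concealment we use planted distributions with uniform low-order marginals, an idea from statistical query lower bounds (Feldman et al. 2015).

The upper bounds also use known devices: hashing of variables (Tyagi and Gärtner 2013, Nayebi et al. 2019), thresholding (Donoho and Johnstone 1994), the regularized design and estimator of Camilleri et al. (2021), and chaining (used for bandits by Contal and Vayatis 2016).

Section 2 formulates the problem. Sections 3 and 4 introduce the function spaces and bases. Section 5 gives the algorithms, Section 6 the rates, and Section 7 concludes. All proofs are in the supplemental material.

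## 2. Problem Formulation

We wish to maximize a response surface $f$ over $[0,1]^d$. A simulation run at $x$ returns $y(x)=f(x)+\varepsilon(x)$.

**Assumption 1.** Runs are independent. The law of $\varepsilon(x)$ depends only on $x$, has mean zero, and has variance at most $\sigma^2$, where $\sigma>0$ is fixed.

An algorithm chooses $x_1,\dots,x_N$ sequentially, possibly at random, and returns $\hat x_N$. Its *optimality gap* and *cumulative regret* are
$$
\mathbb E\big[\max f-f(\hat x_N)\big]\qquad\text{and}\qquad \mathbb E\sum_{n=1}^N\big[\max f-f(x_n)\big].
$$
Worst cases are taken over all noise laws satisfying Assumption 1. Our lower bounds use $\mathsf{Normal}(0,\sigma^2)$ noise.

## 3. Weighted Brownian Fields

### 3.1. Definition

Fix an integer $m\ge1$. Let $H$ consist of the functions in the Sobolev space $H^m[0,1]$ that vanish at $0$, with
$$
\|g\|^2=\sum_{i=1}^{m-1}g^{(i)}(0)^2+\int_0^1g^{(m)}(x)^2\,dx .
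$$
Let $\kappa$ be its reproducing kernel. For $m=1$, $\kappa(x,x')=x\wedge x'$. The function $g(x)=x$ has norm one for every $m$.

Given weights $\gamma_u\ge0$ for $u\subseteq\{1,\dots,d\}$, define
$$
\mathsf k_\gamma(x,x')=\sum_u\gamma_u\prod_{j\in u}\kappa(x_j,x_j').
$$
Product weights $\gamma_u=\prod_{j\in u}\gamma_j$ give $\prod_j[1+\gamma_j\kappa(x_j,x_j')]$. For $m=1$ these are, up to a constant factor, the Brownian field kernels of Ding et al. (2021).

### 3.2. Function Spaces

The reproducing kernel Hilbert space $\mathscr H_\gamma$ consists of the sums $f=\sum_uf_u$ with $f_u\in H^{\otimes u}$. The term $f_u$ is the interaction among the variables in $u$. The norm is
$$
\|f\|_\gamma^2=\sum_u\gamma_u^{-1}\|f_u\|^2 ,
$$
and $f_u=0$ when $\gamma_u=0$. With positive weights, $\mathscr H_\gamma$ is the Sobolev space of dominating mixed smoothness $m$. Write $\mathscr B(\gamma)$ for its unit ball.

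Fix $a>1$. The *reference weights* are $\gamma^\circ_u=\prod_{j\in u}j^{-a}$. More generally, we allow all weights that are as summable as these. Fix any finite function $\Gamma$ on $(1,a)$ with $\Gamma(b)\ge\sum_{k\ge0}\zeta(a/b)^k/\sqrt{k!}$, where $\zeta$ is the Riemann zeta function.

**Assumption 2.** For every $b\in(1,a)$, $\ \sum_u\sqrt{|u|!}\;\gamma_u^{1/b}\le\Gamma(b)$.

The reference weights satisfy Assumption 2 in every dimension and under every ordering of the variables. The assumption permits all variables to matter and interactions of all orders. Up to scaling, it also covers surfaces with a few active variables and additive models with decaying components.

We compare three settings.

- **Known weights.** The algorithm is given weights $\gamma$ satisfying Assumption 2, and $f\in\mathscr B(\gamma)$. We take the worst such $\gamma$.
- **Unknown order.** After an unknown permutation of the variables, $f\in\mathscr B(\gamma^\circ)$.
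- **Unknown weights.** The surface lies in $\mathscr F_d$, the union of $\mathscr B(\gamma)$ over all $\gamma$ satisfying Assumption 2.

In each setting, the *minimax* gap or regret is the supremum over $d$ of the best worst-case value in dimension $d$. Algorithms may know $N,d,m,a,\Gamma$ and $\sigma$.

## 4. Hierarchical Bases

Let $V_0$ be the constants. For $l\ge1$, let $V_l$ be the piecewise polynomials of degree less than $m$ on the $2^l$ dyadic intervals of $[0,1]$, taken half-open except for the last. Let $Q_l$ be the $L^2$ projection onto $V_l\ominus V_{l-1}$, and let $Q_0$ project onto $V_0$.

For $l\ge1$, choose an orthonormal basis $\Psi_l$ of the range of $Q_l$ whose members are each supported on one interval of level $l-1$ (Alpert 1993). At most $2m$ members are nonzero at any point. The bound on Legendre polynomials gives $\sum_{\psi\in\Psi_l}\psi(x)^2\le m^22^l$. Set $\Psi_0=\{1\}$.

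For a multi-index $\nu$, let $Q_\nu$ and $\Psi_\nu$ be the tensor products, $|\nu|=\sum_j\nu_j$, and $D_\nu=\prod_{j:\nu_j>0}(2m^32^{\nu_j})$. Then
$$
|\Psi_\nu|\le D_\nu,\qquad \sum_{\psi\in\Psi_\nu}|\psi(x)|\le\sqrt{D_\nu}. \tag{1}
$$
The index sets $\{|\nu|\le\text{const}\}$ are the ones that define sparse grids. We use them to choose basis functions rather than design points.

## 5. Algorithms

Both algorithms use the *median of means*. Split $n$ i.i.d. variables of variance at most $v$ into $K\le n$ groups of size $\lfloor n/K\rfloor$, and take the median of the group averages. By the inequalities of Chebyshev and Hoeffding,
$$
|\text{median}-\text{mean}|\le\sqrt{8vK/n}\quad\text{with probability at least }1-e^{-K/8}. \tag{2}
$$

### 5.1. Unknown Weights: Batch Sampling

**Algorithm 1.** Put $B=N^2$ and $\lambda=N^{-1/2}\log^2N$.

1. Draw $h(1),\dots,h(d)$ independently and uniformly from $\{1,\dots,B\}$. For $z\in[0,1]^B$, write $z\circ h=(z_{h(1)},\dots,z_{h(d)})$.
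2. Draw $z_1,\dots,z_N$ independently and uniformly from $[0,1]^B$, and observe $y_n=y(z_n\circ h)$.
3. For every $\psi\in\Psi_\nu$ with $|\nu|\le\log_2N$, let $\hat c_\psi$ be the median of means of $y_n\psi(z_n)$ with $\lceil\log^3N\rceil$ groups.
4. Let $\hat f$ be the sum of the terms $\hat c_\psi\psi$ with $|\hat c_\psi|>2\lambda$. Return $\hat z\circ h$, where $\hat f(\hat z)\ge\sup\hat f-1/N$.

### 5.2. Known Weights: Sequential Sampling

Recall that $t_*=\max\{1/(2m),2/(a+1)\}$. Fix $t\in(t_*,1)$ and $b\in(1,a)$ with $2/(b+1)<t$. List the sets as $u_1,u_2,\dots$ in nonincreasing order of $\sqrt{|u|!}\,\gamma_u^{1/b}$. Let $I=\lceil\frac12\log_2N\rceil$ and, for $0\le i\le I$,
$$
S_i=\bigcup\{u_n:\ n<2^i,\ |u_n|\le\log N\},\qquad K_i=\lceil2^i\log^3N\rceil .
$$
Thus $S_0=\emptyset$ and $|S_i|\le2^i\log N$.

**Algorithm 2.** The active set $\mathcal A$ starts as the set of points whose coordinates are multiples of $1/N$ on $S_I$ and zero elsewhere. For $n=K_I,2K_I,4K_I,\dots$, run the following phase, stopping when the budget is spent.

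1. For $x\in\mathcal A$, let $x^{(i)}$ be the lexicographically first point of $\mathcal A$ that agrees with $x$ on $S_i$. For $1\le i\le I$, put $\phi_i(x)=\mathsf k_\gamma(x^{(i)},\cdot)-\mathsf k_\gamma(x^{(i-1)},\cdot)$ and $\tau_i=K_i/n$.
2. For each $i$, choose a distribution $\rho_i$ on $\mathcal A$ that maximizes $\det(\mathrm{Id}+\Sigma_i/\tau_i)$, where $\Sigma_i=\mathbb E_{X\sim\rho_i}[\phi_i(X)\otimes\phi_i(X)]$.
3. For each $i$, draw $n$ points $X\sim\rho_i$ and simulate at both $X^{(i)}$ and $X^{(i-1)}$. Let $\hat F_i(x)$ be the median of means, with $K_i$ groups, of
$$
\big[y(X^{(i)})-y(X^{(i-1)})\big]\,\big\langle\phi_i(x),(\Sigma_i+\tau_i)^{-1}\phi_i(X)\big\rangle_\gamma. \tag{3}
$$
4. Put $\hat F=\sum_i\hat F_i$. Remove every $x$ with $\hat F(x)<\max_{\mathcal A}\hat F-2e(n)$, where $e(n)=C_0(n^{-1}\log^3N)^{(1-t)/2}$ and $C_0$ is the constant obtained in Section EC.3.

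As $i$ grows there are more pairs to control, but their differences lie near smaller subspaces. A separate design for each $i$ exploits this trade-off.

## 6. Asymptotic Analysis

Assumptions 1 and 2 hold throughout. The terms $o(1)$ tend to zero as $N\to\infty$ and do not depend on $d$.

### 6.1. Optimality Gap

**Theorem 1.** *In each of the three settings, the minimax gap is $N^{-(1-t_*)/2+o(1)}$. Algorithm 1 attains this rate on $\mathscr F_d$, and the lower bound holds on $\mathscr B(\gamma^\circ)$.*

The ball $\mathscr B(\gamma^\circ)$ grows as $a$ decreases, and the exponent tends to zero as $a\downarrow1$. Hence no dimension-free polynomial rate exists for weights $j^{-a}$ with $a\le1$. This includes the unweighted kernel.

**Remark 1.** The functions $f(x)=x_j$ all belong to the unknown-order class and are $1/\sqrt6$ apart in $L^2$. The samples carry at most $N/(2\sigma^2)$ nats about $j$. By Fano's inequality, $f$ cannot be estimated consistently, uniformly in $d$. Theorem 1 therefore cannot be proved by bounding the gap by an estimation error on the whole cube.

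Ding et al. (2021) sample only points with $O(\log N)$ coordinates different from $1/2$. With noise, this restriction is costly.

**Proposition 1.** *Consider algorithms whose design points have at most $C\log N$ coordinates different from $1/2$. Their worst-case gap over $d$ and $\mathscr B(\gamma^\circ)$ is at least $c(N\log N)^{-(a-1)/(2a+4)}$ for large $N$ and some $c>0$.*

This is polynomially worse than Theorem 1 when $a<6m-2$.

### 6.2. Regret with Known Weights

**Theorem 2.** *With known weights, the minimax regret is $N^{(1+t_*)/2+o(1)}$. Algorithm 2 has regret $O(N^{(1+t)/2}\log^3N)$, uniformly in $d$ and $\gamma$.*

**Remark 2.** Lemma EC.3 and the projection argument of Vakili et al. (2021b) give $G_N\le N^{\max\{1/(2m),1/a\}+o(1)}$, uniformly in $d$. For $a<4m-1$, the minimax regret thus exceeds $\sqrt{NG_N}$ by a power of $N$.

### 6.3. Regret with Unknown Weights

**Theorem 3.** *With unknown weights, the minimax regret is $N^{2/(3-t_*)+o(1)}$. It is attained by running Algorithm 1 with budget $\lceil N^{2/(3-t_*)}\rceil$ and then repeating its output.*

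**Theorem 4.** *With unknown order, the minimax regret is at least $N^{4m/(6m-1)-o(1)}$ for every $a>1$. If $a\ge4m-1$, it equals $N^{4m/(6m-1)+o(1)}$.*

Both lower bounds use a quadratic penalty that makes it costly to switch on many variables at once. A hidden interaction is active only when all of its variables are on. Cheap samples almost never activate it, so the algorithm must pay for its information.

For Theorem 4, one hidden interaction containing a narrow peak is enough. For Theorem 3 with $a<4m-1$, we need many weak interactions that can be activated together. Their combined effect is far above the detection threshold, so we arrange for that effect to look the same as if no such solution existed.

### 6.4. Summary of Convergence Rates

Factors $N^{o(1)}$ are omitted.

| Criterion | Weights | $1<a\le4m-1$ | $a\ge4m-1$ |
|---|---|---|---|
| Gap | Known or unknown | $N^{-\frac{a-1}{2a+2}}$ | $N^{-\frac{2m-1}{4m}}$ |
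| Regret | Known | $N^{\frac{a+3}{2a+2}}$ | $N^{\frac{2m+1}{4m}}$ |
| Regret | Unknown | $N^{\frac{2a+2}{3a+1}}$ | $N^{\frac{4m}{6m-1}}$ |

## 7. Concluding Remarks

Mixed smoothness removes the dimension from the sample complexity of SO once the interactions decay fast enough. If only the final solution matters, the structure need not be known. If every sample incurs a loss, unknown structure has a polynomial price, and a batch followed by commitment is rate optimal.

These results concern samples, not running time. The multilinear extension of the cut function of a $d$-vertex graph, multiplied by $cd^{-(a+1)}$, lies in $\mathscr B(\gamma^\circ)$. Hence no algorithm running in time polynomial in $N$ and $d$ attains a dimension-free polynomial rate, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

We have not determined the factors $N^{o(1)}$ or treated noise-free samples. For unknown order with $a<4m-1$, Theorems 2–4 only bracket the regret.

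---

# Supplemental Material

The positive constants $A,C,c$ may change from line to line. They depend on fixed parameters but never on $N$, $d$, $\gamma$ or $f$. We assume that $N$ is large.

In Sections EC.1–EC.3, $t$, $b$ and $S_i$ are as in Section 5.2. Since $t>2/(b+1)$ and $b>1$, we have $t>1/b$ and
$$
N^{(1-b)/4}\le N^{-(1-t)/2}. \tag{4}
$$

## EC.1. Preliminary Estimates

**Lemma EC.1.** *Fix $A\ge1$ and $s>1/b$. For $f\in\mathscr B(\gamma)$ the following hold.*

1. *$\sum_uA^{|u|}\|f_u\|^t\le C$, and the same holds with exponent $1$.*
2. *$\sum_{u\not\subseteq S_i}A^{|u|}\gamma_u^s\le C2^{i(1-bs)}$ for $0\le i\le I$.*
3. *$\|f\|_\infty\le C$ and $|f(x)-f(x')|\le C\|x-x'\|_\infty^{1/2}$. If $x$ and $x'$ agree on $S_I$, then $|f(x)-f(x')|\le CN^{(1-b)/4}$.*

*Proof.* Put $p'=2/(b+1)$, so that $p'/(2-p')=1/b$. Hölder's inequality gives
$$
\sum_uA^{|u|}\|f_u\|^{p'}\le\|f\|_\gamma^{p'}\Big(\sum_uA^{2|u|}\gamma_u^{1/b}\Big)^{1-p'/2}\le C,
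$$
because $A^{2k}\le C\sqrt{k!}$ for all $k$. In particular $\|f_u\|\le C$, so the bound extends to larger exponents. This proves part 1.

The ordering of the sets gives $\gamma_{u_n}\le Cn^{-b}(|u_n|!)^{-b/2}$. If $u_n\not\subseteq S_i$, then $n\ge2^i$ or $|u_n|>\log N$. Sets of the first kind contribute at most $C2^{i(1-bs)}$. Sets of the second kind contribute at most $C\sup_{k>\log N}A^k(k!)^{-bs/2}$, which decays faster than any power of $N$. Since $2^i\le2\sqrt N$, part 2 follows.

On $H$ we have $|g(x)|\le A\|g\|$ and $|g(x)-g(x')|\le A|x-x'|^{1/2}\|g\|$ for a suitable $A$. Tensorize these bounds, change one coordinate at a time, and apply part 1. This gives the first two claims of part 3. For the last,
$$
|f(x)-f(x')|\le2\sum_{u\not\subseteq S_I}A^{|u|}\|f_u\|\le2\Big(\sum_{u\not\subseteq S_I}A^{2|u|}\gamma_u\Big)^{1/2},
$$
and part 2 applies with $s=1$. ∎

**Lemma EC.2.** *Let $g\in H^{\otimes u}$ and $s>1/(2m)$. Then $Q_\nu g=0$ unless $\operatorname{supp}\nu\subseteq u$, and*
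$$
\|Q_\nu g\|_2\le A^{|u|}2^{-m|\nu|}\|g\|,\qquad \sum_{\operatorname{supp}\nu\subseteq u}\sqrt{D_\nu}\,2^{-ms|\nu|}\le A^{|u|}. \tag{5}
$$
*The series $\sum_\nu Q_\nu g$ converges uniformly to $g$. For any map $h$ on the variables, $\tilde g(z)=g(z\circ h)$ lies in $H^{\otimes h(u)}$ and satisfies $\|\tilde g\|\le A^{|u|}\|g\|$.*

*Proof.* For $l\ge1$, $Q_l$ annihilates constants. Taylor's formula on dyadic intervals shows that $Q_l:H\to L^2$ has norm at most $A2^{-ml}$ for $l\ge2$. Enlarging $A$ covers $l=0,1$. Norms of tensor products of operators multiply, which gives the first bound in (5). The second sum is the $|u|$-th power of a convergent series.

By (1) and (5) with $s=1$, the expansion converges absolutely and uniformly. Its limit is $g$, because piecewise polynomial projections of a continuous function converge uniformly.

For the last claim, consider the map $F\mapsto F(x,x)$ on finite sums of products in $H\otimes H$. For $j\le m$, the $j$-th derivative of $F(x,x)$ is a combination of the terms $\partial_1^i\partial_2^{j-i}F(x,x)$. In each term one of the two orders is less than $m$. The Sobolev embedding in that variable bounds the $L^2$ norm of the term by $C\|F\|$. Hence restriction to the diagonal is bounded from $H\otimes H$ to $H$. We obtain $\tilde g$ by applying this operator, tensored with identities, fewer than $|u|$ times. ∎

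**Lemma EC.3.** *Let $\max\{1/b,1/(2m)\}<s\le1$, $0\le i\le I$ and $\tau>0$. Put $D=C2^{i(1-bs)}\tau^{-s}$, with $C$ independent of $i$ and $\tau$. There is a subspace $V\subseteq\mathscr H_\gamma$ with $\dim V\le D$ such that*
$$
\operatorname{dist}\big(\mathsf k_\gamma(x,\cdot)-\mathsf k_\gamma(x',\cdot),V\big)^2\le D\tau
$$
*whenever $x$ and $x'$ agree on $S_i$.*

*Proof.* Let $V$ be spanned by the representers of the functionals $f\mapsto\int f_u\psi$, where
$$
u\not\subseteq S_i,\qquad\operatorname{supp}\nu\subseteq u,\qquad\psi\in\Psi_\nu,\qquad\gamma_u4^{-m|\nu|}\ge\tau .
$$
By (1), (5) and Lemma EC.1,
$$
\dim V\le\sum_{u\not\subseteq S_i}\ \sum_{\operatorname{supp}\nu\subseteq u}D_\nu\big(\gamma_u4^{-m|\nu|}/\tau\big)^s\le\tau^{-s}\sum_{u\not\subseteq S_i}A^{2|u|}\gamma_u^s\le D .
$$
Now let $f\perp V$ with $\|f\|_\gamma\le1$, and let $u\not\subseteq S_i$. If $Q_\nu f_u\ne0$, then $\gamma_u4^{-m|\nu|}<\tau$, and therefore
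$$
\gamma_u^{1/2}2^{-m|\nu|}\le\tau^{(1-s)/2}\gamma_u^{s/2}2^{-ms|\nu|}.
$$
Summing over $\nu$ with (1) and (5) yields
$$
\|f_u\|_\infty\le A^{2|u|}\gamma_u^{s/2}\tau^{(1-s)/2}\cdot\gamma_u^{-1/2}\|f_u\| .
$$
The terms with $u\subseteq S_i$ cancel in $f(x)-f(x')$. The Cauchy–Schwarz inequality and Lemma EC.1 then give $|f(x)-f(x')|^2\le D\tau$. The supremum of the left side over these $f$ is the squared distance in the statement. ∎

## EC.2. Upper Bounds for Unknown Weights

Fix $f\in\mathscr B(\gamma)$ and condition on $h$. Put $\tilde f(z)=f(z\circ h)$. Lemmas EC.1 and EC.2, with the subadditivity of $x\mapsto x^t$, give
$$
\sum_\nu\sqrt{D_\nu}\,\|Q_\nu\tilde f\|_2^t\le\sum_uA^{|u|}\|f_u\|^t\le C,\qquad\|Q_\nu\tilde f\|_2\le C2^{-m|\nu|}. \tag{6}
$$

The variable $y_n\psi(z_n)$ has mean $c_\psi=\int\tilde f\psi$ and second moment at most $\sigma^2+\|f\|_\infty^2$. At most $[4m^3(B+1)]^{\log_2N}=e^{O(\log^2N)}$ coefficients are estimated. By (2), with probability at least $1-1/N$ all of them satisfy $|\hat c_\psi-c_\psi|\le\lambda$.

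On that event, every thresholded coefficient has error at most $\min\{|c_\psi|,3\lambda\}$. The same holds for the omitted coefficients, since they are at most $C/N$ by (6). Therefore, by (1) and (6),
$$
\|\hat f-\tilde f\|_\infty\le\sum_\nu\sqrt{D_\nu}\min\{\|Q_\nu\tilde f\|_2,3\lambda\}\le C\lambda^{1-t}.
$$

The map $h$ is injective on $S_I$ except with probability at most $|S_I|^2/B\le4N^{-1}\log^2N$. When it is injective, some point $z\circ h$ agrees on $S_I$ with a maximizer of $f$. Lemma EC.1 then gives $\max\tilde f\ge\max f-CN^{(1-b)/4}$.

Since $f$ is bounded and (4) holds, the gap is at most $CN^{-(1-t)/2}\log^2N$. Algorithm 1 does not use $t$, so we may let $t\downarrow t_*$. This proves the upper bound in Theorem 1.

Committing after $N_0$ samples gives regret at most $CN_0+N\cdot N_0^{-(1-t_*)/2+o(1)}$. Taking $N_0=\lceil N^{2/(3-t_*)}\rceil$ proves the upper bounds in Theorems 3 and 4. ∎

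## EC.3. Upper Bound for Known Weights

Fix a phase of Algorithm 2, condition on the past, and fix $i$. Write $\Sigma=\Sigma_i$, $\tau=\tau_i$ and $\phi=\phi_i(x)$. The points $x^{(i)}$ and $x^{(i-1)}$ agree on $S_{i-1}$. Lemma EC.3 therefore applies with $D=C2^{i(1-bt)}\tau^{-t}$.

Differentiate the logarithm of the determinant at $\rho_i$ in the direction of the point mass at $x$. Optimality gives
$$
\langle\phi,(\Sigma+\tau)^{-1}\phi\rangle_\gamma\le\operatorname{tr}\big[\Sigma(\Sigma+\tau)^{-1}\big].
$$
The operator in the trace is dominated by both $\mathrm{Id}$ and $\Sigma/\tau$. Use the first bound on $V$ and the second on $V^\perp$. The trace is then at most
$$
\dim V+\tau^{-1}\mathbb E\operatorname{dist}(\phi_i(X),V)^2\le2D .
$$

The mean of (3) is $\langle\phi,(\Sigma+\tau)^{-1}\Sigma f\rangle_\gamma$. It differs from $\langle\phi,f\rangle_\gamma=f(x^{(i)})-f(x^{(i-1)})$ by
$$
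\tau\big|\langle\phi,(\Sigma+\tau)^{-1}f\rangle_\gamma\big|\le\sqrt{2D\tau}.
$$
The second moment of (3) is at most $C\langle\phi,(\Sigma+\tau)^{-1}\Sigma(\Sigma+\tau)^{-1}\phi\rangle_\gamma\le CD$. By (2), except with probability $e^{-K_i/8}$, the error of $\hat F_i(x)$ is at most
$$
C\sqrt{D\tau}\le C\,2^{i(2-(b+1)t)/2}\,(n^{-1}\log^3N)^{(1-t)/2}. \tag{7}
$$

The vector $\phi_i(x)$ depends only on the coordinates of $x$ in $S_i$. It therefore takes at most $(N+1)^{2^i\log N}$ values. By a union bound, (7) holds for all $x$, all $i$ and all completed phases with probability at least $1-1/N$.

Because $(b+1)t>2$, the bounds (7) sum over $i$ to at most $e(n)$ for a suitable $C_0$. Also $x^{(I)}=x$, while $x^{(0)}$ does not depend on $x$. Thus $\hat F$ approximates $f$ on $\mathcal A$ within $e(n)$, up to an additive constant.

It follows that the best grid point is never removed, and every survivor is within $4e(n)$ of it. By Lemma EC.1 and (4), the best grid point is within $CN^{-(1-t)/2}$ of $\max f$. A phase uses $2In$ samples, all in its active set. The regret is therefore at most
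$$
CIK_I+CN^{(1+t)/2}+\sum_{n=2^jK_I\le N,\ j\ge1}8In\,e(n/2)\le CN^{(1+t)/2}\log^3N .
$$
Letting $t\downarrow t_*$ gives the upper bound in Theorem 2. ∎

## EC.4. Lower Bounds for Product Weights

Let $P_f$ be the law of the algorithm's record, including its random choices. Under Gaussian noise,
$$
\mathrm{KL}(P_f\|P_g)=\frac1{2\sigma^2}\mathbb E_f\sum_n(f-g)(x_n)^2,\qquad\mathrm{TV}(P_f,P_g)\le\sqrt{\mathrm{KL}(P_f\|P_g)/2}. \tag{8}
$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with support in $(0,1)$ and maximum one. For $1\le i\le L$, put $\varphi_i(x)=\varphi(Lx-i+1)$. These functions have disjoint supports, and $\|\varphi_i\|=CL^{m-1/2}$.

### EC.4.1. Theorems 1 and 2 and Proposition 1

The two constructions below are standard; compare Scarlett et al. (2017) and Dani et al. (2008).

*A narrow peak.* Take $d=1$ and $f_i=\epsilon\varphi_i$, with $\epsilon=cL^{1/2-m}$ so that $f_i\in\mathscr B(\gamma^\circ)$. By (8), the average of $\mathrm{TV}(P_0,P_{f_i})$ over $i$ is at most $\sqrt{N\epsilon^2/(4\sigma^2L)}$. This is at most $1/4$ when $L=\lceil CN^{1/(2m)}\rceil$. The average gap is then at least $\epsilon(1-1/L-1/4)\ge cN^{-(2m-1)/(4m)}$.

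*Many small slopes.* Take $\beta=\frac12d^{-(a+1)/2}$ and
$$
f_\theta(x)=\beta\sum_{j\le d}\theta_j(x_j-\tfrac12),\qquad\theta\in\{\pm1\}^d .
$$
Then $\|f_\theta\|_{\gamma^\circ}^2\le\frac1{16}+\frac14$.

Suppose that each design point has at most $K$ coordinates different from $1/2$. Let $\theta^j$ be $\theta$ with its $j$-th sign reversed. By (8),
$$
\sum_j\mathrm{KL}(P_{f_\theta}\|P_{f_{\theta^j}})\le NK\beta^2/(2\sigma^2).
$$
If $NK\beta^2\le\sigma^2d$, the total variation distance, averaged over $\theta$ and $j$, is at most $1/2$. Coordinate $j$ contributes $\beta[\frac12-\theta_j(\hat x_j-\frac12)]$ to the gap. Pairing $\theta$ with $\theta^j$ shows that the average gap is at least $\beta d/4$.

For unrestricted algorithms take $K=d=\lceil CN^{1/(a+1)}\rceil$. The gap is at least $cN^{-(a-1)/(2a+2)}$, which completes Theorem 1. For $K=O(\log N)$ take $d=\lceil C(N\log N)^{1/(a+2)}\rceil$, which proves Proposition 1.

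Finally, an algorithm with regret $R$ has gap $R/N$ if it returns one of its design points uniformly at random. This gives the lower bound in Theorem 2. ∎

### EC.4.2. Theorem 4

Fix an integer $k\ge1$. Put $M=\lceil N^{1/k}\rceil$ and $L=\lceil N^{2/(6m-1)}\rceil$, and call the variables $w,z_1,\dots,z_M$. For $i\le L$ and a set $u\subseteq\{1,\dots,M\}$ of size $k$, define
$$
f^0=-\Delta\Big(\sum_jz_j-k\Big)^2,\qquad g_{u,i}=\varphi_i(w)\prod_{j\in u}z_j,\qquad f^{u,i}=f^0+\epsilon g_{u,i}.
$$
Here $\Delta=cM^{-(a+1)}$ and $\epsilon=cL^{1/2-m}$.

The square has $O(M^2)$ interaction terms, each of bounded norm. Under any ordering their weights are at least $(M+1)^{-2a}$. So $f^0$ has norm at most $1/2$ under every ordering, if $c$ is small.

Under an ordering that puts $w$ and $u$ first, $\epsilon g_{u,i}$ has norm $C\epsilon L^{m-1/2}((k+1)!)^{a/2}\le1/2$. Thus all these surfaces belong to the unknown-order class. Moreover, $\max f^0=0$ and $\max f^{u,i}=\epsilon$.

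Let $R$ be the worst-case regret of an algorithm. Under $f^0$, the expected number of samples with $\sum_jz_j>k+1$ is at most $R/\Delta$. At any other sample, Maclaurin's inequality bounds the average of $\prod_{j\in u}z_j$ over $u$ by $((k+1)/M)^k$. Since $N\le M^k$,
$$
\bar n:=\operatorname*{average}_{u,i}\ \mathbb E_{f^0}\sum_ng_{u,i}(x_n)\le\frac{R/\Delta+(k+1)^k}L .
$$

If $\bar n>\sigma^2/(4\epsilon^2)$, then $R\ge c\Delta L^{2m}$. Otherwise, (8) and $g_{u,i}^2\le g_{u,i}$ show that the average of $\mathrm{TV}(P_{f^0},P_{f^{u,i}})$ is at most $1/4$. A sample has regret at least $\epsilon(1-g_{u,i})$ under $f^{u,i}$, and the average of $g_{u,i}$ at any point is at most $1/L$. Hence $R\ge\epsilon N(1-1/L-1/4)$.

In both cases $R\ge cN^{4m/(6m-1)-(a+1)/k}$. Since $k$ is arbitrary, the lower bound follows. ∎

## EC.5. Lower Bound for Unknown Weights

If $t_*=1/(2m)$, the lower bound in Theorem 3 follows from Theorem 4. It remains to prove the bound $N^{2/(3-p)-o(1)}$, where $p=2/(a+1)$. Write $x^u=\prod_{j\in u}x_j$.

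**Step 1: Parameters.** Fix $0<\eta<(1-p)/8$. Choose, in this order, integers
$$
r\ge\frac4\eta,\qquad J\ge\frac{12(r+7)}{p\eta},\qquad k\ge\frac{3J(r+7)}{p\eta}.
$$
Put
$$
M=\lceil N^{p/(3-p)}\rceil,\qquad L=\lceil M^\eta\rceil,\qquad T=\lfloor M^{2/p-\eta}\rfloor,\qquad\delta=N^{-r-6}.
$$
Let $q$ be a prime in $[M^{\eta/J},2M^{\eta/J}]$. Since $M\le N\le M^{3/p}$, for large $N$ we have
$$
q\ge k,\qquad2^kL^{-J/4}\le\delta,\qquad(2/q)^k\le\delta. \tag{9}
$$

**Step 2: Surfaces.** Arrange $d=kqL\le CM^{2\eta}$ variables in $k$ rows of length $qL$. A *transversal* is a set containing one variable from each row. Given transversals $u_1,\dots,u_M$, define
$$
f(x)=-\Delta\Big(\sum_{j=1}^dx_j-kL\Big)^2+\beta\sum_{j=1}^Mx^{u_j},\qquad\Delta=cd^{-2-2/p},\quad\beta=cM^{-1/p}.
$$

The square has at most $d^2$ interaction terms, each of norm at most $Cd^2$. So $\sum_u\|f_u\|^p\le1/\sqrt{k!}$ if $c$ is small. Take $\gamma_u=\|f_u\|^{2-p}$. Then $\|f\|_\gamma\le1$, and $\gamma_u^{1/b}\le\gamma_u^{1/a}=\|f_u\|^p$ for $b<a$. No interaction has order above $k$, so Assumption 2 holds and $f\in\mathscr F_d$.

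Call $x$ *costly* if $\sum_jx_j>kL+1$, and *cheap* otherwise. We have $\Delta\ge cM^{-8\eta/p}$, so $\beta M\le\Delta/2$ by the choice of $\eta$. Consequently,
$$
\max f\ge0,\qquad f(x)\le-\Delta/2\ \text{ for costly }x. \tag{10}
$$

**Step 3: Two distributions.** Let $\mu_0$ be the uniform distribution on transversals. For a distribution $\mu$ and $v\in[0,1]^d$, write $\mu[v]=\int v^u\,\mu(du)$. Then $\mu_0[v]$ is the product of the row averages $\bar v_i$. The arithmetic–geometric mean inequality and (9) give
$$
\mu_0[x]\le(2/q)^k\le\delta\quad\text{for cheap }x. \tag{11}
$$

A *coloring* $\chi$ splits each row into $q$ classes of size $L$, labeled by the field $\mathbb F_q$. Define $\mu_\chi$ as follows. Draw a uniformly random polynomial $\Pi$ over $\mathbb F_q$ of degree less than $J$. In each row $i$, independently choose a uniform variable of color $\Pi(i)$.

By polynomial interpolation, any $J$ of the colors $\Pi(1),\dots,\Pi(k)$ are independent and uniform. Let $x^\chi$ be the indicator vector of color $0$. Its penalty is zero, and $\mu_\chi[x^\chi]=q^{-J}$.

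Call $v$ *revealing* for $\chi$ if $|\mu_\chi[v]-\mu_0[v]|>\delta$. We claim that, for fixed $v$ and a uniformly random coloring,
$$
\mathbb P(v\text{ is revealing})\le2kq\,e^{-2\sqrt L}. \tag{12}
$$
To see this, let $\bar v_i+e_i(\alpha)$ be the average of $v$ over color $\alpha$ in row $i$. Then $\sum_\alpha e_i(\alpha)=0$ and
$$
\mu_\chi[v]=\mathbb E_\Pi\prod_{i=1}^k\big[\bar v_i+e_i(\Pi(i))\big].
$$
Expand the product. Terms containing between $1$ and $J$ factors $e_i$ have mean zero. Hence
$$
|\mu_\chi[v]-\mu_0[v]|\le2^k\max_{i,\alpha}|e_i(\alpha)|^J .
$$
Hoeffding's inequality for sampling without replacement gives $\mathbb P(|e_i(\alpha)|>L^{-1/4})\le2e^{-2\sqrt L}$. A union bound and (9) prove (12).

In the *null model*, $u_1,\dots,u_M$ are i.i.d. from $\mu_0$. In the *planted model*, they are i.i.d. from $\mu_\chi$.

**Step 4: A stopped algorithm.** Fix an algorithm with worst-case regret $R$, and fix $\chi$. The *stopped algorithm* follows it but halts just before any sample that would cause either of the following:

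- the number of costly samples exceeds $T$;
- some coordinatewise product of at most $2r$ design points, with repetitions allowed, is revealing for $\chi$.

We also use *muted* versions of both models, in which the term $\beta\sum_jx^{u_j}$ is deleted from the observations at cheap points. Steps 5 and 6 concern the stopped algorithm, and their bounds are uniform in $\chi$.

**Step 5: The muted models are indistinguishable.** We change the law of one transversal at a time. Condition on all the other transversals. Let $Q$ be the law of the record when the selected term is absent. Let $\xi_n$ be the standardized residuals, which are independent standard normals under $Q$.

Adding a term with transversal $u$ multiplies the density by $e^{W(u)}$, where
$$
W(u)=\sum_{n:\,x_n\text{ costly}}\Big[\frac\beta\sigma\,\xi_n\,x_n^u-\frac{\beta^2}{2\sigma^2}(x_n^u)^2\Big].
$$
The martingale part $W_0$ of this sum has predictable quadratic variation at most $\omega:=T\beta^2/\sigma^2\le CM^{-\eta}$. Thus $\mathbb E_Qe^{sW_0}\le e^{s^2\omega/2}$ for all real $s$, and $|W-W_0|\le\omega/2$. For every $u$, it follows that
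$$
\mathbb E_Qe^{2|W|}\le C,\qquad\mathbb E_Q\big[|W|^{r+1}e^{|W|}\big]\le C\omega^{(r+1)/2}\le CM^{-2}. \tag{13}
$$

Changing the law of $u$ from $\mu_0$ to $\mu_\chi$ changes the law of the record, in total variation, by
$$
\tfrac12\,\mathbb E_Q\Big|\int e^{W(u)}\,(\mu_\chi-\mu_0)(du)\Big| .
$$
Replace $e^W$ by its Taylor polynomial of degree $r$. By (13), this costs at most $CM^{-2}$. The constant term integrates to zero.

For $1\le j\le r$, the power $W(u)^j$ is a linear combination of functions $v^u$, where $v$ is a coordinatewise product of at most $2r$ design points. The coefficients do not depend on $u$. Their absolute values sum to at most $[\sum_n(|\xi_n|+1)]^j$, whose mean is at most $CN^r$.

By the stopping rule, none of these $v$ is revealing. The Taylor polynomial therefore contributes at most $CN^r\delta\le CM^{-2}$. Summing over the $M$ changes, the records in the muted null and muted planted models are within $C/M$ in total variation.

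**Step 6: Muting has a negligible effect.** Let
$$
Z=\sum_{n:\,x_n\text{ cheap}}\ \sum_{j=1}^Mx_n^{u_j},
$$
and let $\mu$ be $\mu_0$ or $\mu_\chi$. By (11) and the stopping rule, every cheap sample satisfies $\mu[x_n]\le2\delta$.

Let $\mathbb 1_n$ indicate that sample $n$ is taken and is cheap. Use $Q$ and $W$ from Step 5 for the $j$-th transversal. In the muted model, conditionally on the other transversals,
$$
\mathbb E[\mathbb 1_nx_n^{u_j}]=\mathbb E_Q\int e^{W(u)}\,\mathbb 1_nx_n^u\,\mu(du)\le C\big(\mathbb E_Q[\mathbb 1_n\mu[x_n]]\big)^{1/2}\le C\sqrt\delta .
$$
Here we used the Cauchy–Schwarz inequality, (13), and $(x_n^u)^2\le x_n^u$. Hence $\mathbb EZ\le CNM\sqrt\delta=o(1)$ in both muted models.

Now consider the joint law of the transversals and the record. By (8), its divergence from a muted model to the corresponding true model is at most $\beta^2M\,\mathbb EZ/(2\sigma^2)=o(1)$.

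Together with Step 5, this has two consequences. The stopped records in the true null and true planted models are within $o(1)$ in total variation. In the true planted model, $Z\le1$ with probability $1-o(1)$.

**Step 7: Conclusion.** Draw $\chi$ uniformly at random, and suppose that $R\le\Delta T/4$.

In the true null model, (10) and Markov's inequality show that the original algorithm takes more than $T$ costly samples with probability at most $1/2$. Its design points are independent of $\chi$. By (12), the probability that some product of at most $2r$ of them is revealing is at most
$$
(N+1)^{2r}\cdot2kq\,e^{-2\sqrt L}=o(1).
$$
So the stopped algorithm completes all $N$ samples with probability at least $1/2-o(1)$. By Step 6, the same is true in the planted model.

In the planted model, $f(x^\chi)/\beta$ is binomial with mean $Mq^{-J}\ge cM^{1-\eta}$. With probability at least $1/3$, therefore, all of the following hold: the algorithm is not stopped, $Z\le1$, and $f(x^\chi)\ge\beta Mq^{-J}/2$.

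On this event, (10) gives $\sum_nf(x_n)\le\beta Z\le\beta$. Regret is always nonnegative, so
$$
R\ge\tfrac13\big(N\beta Mq^{-J}/2-\beta\big)\ge cM^{2/p-\eta},
$$
where we used $N\ge cM^{3/p-1}$.

If instead $R>\Delta T/4$, then $R\ge cM^{(2-9\eta)/p}$. In either case
$$
R\ge cN^{(2-9\eta)/(3-p)} .
$$
Letting $\eta\downarrow0$ completes the proof of Theorem 3. ∎
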